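# Minimax intensity estimation for the sine process observed with gaps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how precisely the intensity of the sine process, the most repulsive stationary determinantal point process on the line, can be estimated when the points in $k$ known intervals are missing. The window has length $n$ and keeps its shape as $n\to\infty$. We find the exact local asymptotic minimax risk $V/n^2$ and an estimator that attains it. This estimator uses weighted counts modulo one, and it beats every weighted count as soon as there is a gap. For equal, regularly spaced gaps covering a proportion $\rho\le1/8$ of the window, we prove that $V$ is of order $1+k\rho^{1/3}$, up to a factor $k^{o(1)}$. For weighted counts, the corresponding constant is at least of order $k/\log(1/\rho)$. The gaps cost nothing when $k^3\rho\to0$, and the exponent $3$ cannot be lowered for any estimator.

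## 1 Introduction

Determinantal point processes (DPPs) are standard models for regular point patterns; see Lavancier et al. (2015). The first quantity estimated from such a pattern is its intensity $\lambda$, and in practice this must often be done with part of the pattern missing.

Biscio and Coeurjolly (2016) study two estimators of $\lambda$ for a stationary DPP whose kernel satisfies $\mathcal F(C)<1$. The first is the number of points per unit volume, whose asymptotic variance is $\sigma^2=\lambda-\int C^2$. The second is the median-based estimator of Coeurjolly (2017), for which they prove a central limit theorem under further conditions. In their simulations, a proportion $\rho$ of the window is erased, in one, two or four pieces. The results suggest that both the repulsion and the number of pieces matter.

We ask how much any estimator can achieve in this experiment when the repulsion is maximal. On the line, this means the sine process (Biscio and Lavancier, 2016). It lies on the boundary of the class above and has $\sigma^2=0$. We make two contributions. First, for any finite family of known gaps, we compute the local asymptotic minimax risk and construct an estimator attaining it. Second, for $k$ regular gaps, we prove upper and lower bounds that match up to a factor $k^{o(1)}$ and show that the risk is governed by $k\rho^{1/3}$. The lower bound is the main result.

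For a window without gaps, the best weighted count goes back to Dyson and Mehta (1963). Likelihood inference for stationary DPPs is studied by Poinas and Lavancier (2023). Ghosh (2015) proves that the number of points of the sine process in a bounded gap is determined by the whole configuration outside it; see also Ghosh and Peres (2017). Our problem has a finite window, many gaps and an unknown intensity. The closest work in spirit is that of Garban and Sepúlveda (2020). They show that a planar discrete Gaussian free field can be recovered from its values modulo one at low temperature but not at high temperature, and they point out a link with Riemann theta functions. Such functions also govern the probability that several large intervals contain no point of the sine process (Deift et al., 1997). We know of no earlier minimax bound for the intensity of the sine process observed with gaps.

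Section 2 gives the background. Section 3 presents the estimators and the main results, which are compared in Section 4. Section 5 concludes. The longer proofs are in the Appendix.

## 2 The sine process

### 2.1 Background and definition

The sine process $\mathbf X$ with intensity $\lambda>0$ is the DPP on $\mathbb R$ with kernel $C(x)=\sin(\pi\lambda x)/(\pi x)$. We write $\mathbb P_\lambda$ for its law and $\hat f(\xi)=\int f(x)e^{-2\pi ix\xi}dx$. For $f\in L^1\cap L^2$,
$$\operatorname{Var}\sum_{x\in\mathbf X}f(x/n)=\int\min(|\xi|,n\lambda)\,|\hat f(\xi)|^2d\xi .\tag{1}$$

Let $\mathcal H$ be the Hilbert space of real functions, modulo constants, with norm
$$\|f\|^2=\int|\xi||\hat f|^2d\xi=\frac1{4\pi^2}\iint\frac{(f(x)-f(x'))^2}{(x-x')^2}dx\,dx'=\min_F\frac1{2\pi}\int_{\mathbb C_+}|\nabla F|^2 .\tag{2}$$
The minimum is over extensions of $f$ to the upper half-plane $\mathbb C_+$. Throughout, $\kappa$ is a positive constant whose value may change. If $f$ vanishes outside an interval $I$, then (2) gives $\int f^2\le\kappa|I|\|f\|^2$.

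If $\mu$ is bounded, $\mu=O(x^{-2})$ and $\int\mu=0$, we define $h_\mu\in\mathcal H$ by $\langle h_\mu,f\rangle=\int f\mu$. Then
$$\langle h_\mu,h_\nu\rangle=-2\iint\log|x-x'|\,\mu(x)\nu(x')\,dx\,dx' .\tag{3}$$

Let $(G(f))_{f\in\mathcal H}$ be the centred Gaussian process with covariance $\langle f,f'\rangle$. The next result is classical (see Soshnikov, 2000), and a proof also appears in Appendix A.1.

**Proposition 1.** *As $n\lambda\to\infty$, the variables $\sum_{x\in\mathbf X}f(x/n)-n\lambda\int f$, for $f\in\mathcal H\cap L^1$, converge jointly in distribution to $G(f)$.*

### 2.2 The observation window

We observe $\mathbf X\cap W_n$, where $W_n=nW$ and $W$ is known.

**Assumption $\mathcal A_W$.** $W=[0,1]\setminus\bigcup_{j=1}^k\Delta_j$, where the $\Delta_j$ are open intervals whose closures are disjoint and contained in $(0,1)$.

**Assumption $\mathcal A_{k,\rho}$.** In addition, $k\ge1$, $0<\rho\le1/8$, and $\Delta_j$ has centre $x_j=(j-\frac12)/k$ and length $g=\rho/k$.

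Let $\mathcal H_*\subset\mathcal H$ consist of the functions that vanish outside $[0,1]$ and take a constant value $f(\Delta_j)$ on each gap. Let $\mathcal H_0\subset\mathcal H_*$ consist of those that vanish on the gaps. Let $\omega_j\in\mathcal H_*$ be the function orthogonal to $\mathcal H_0$ with $\omega_j(\Delta_i)=\delta_{ij}$. It minimizes the norm given these values, so $\omega_j=|\omega_j|\ge0$.

## 3 Estimators of $\lambda$

### 3.1 Weighted counts

Put $S_n(f)=\sum_{x\in\mathbf X\cap W_n}f(x/n)$. A *weighted count* is an estimator $S_n(f)/n$, where $f\in L^2$ vanishes outside $W$ and $\int f=1$. By (1), $n^2$ times its variance tends to $\|f\|^2$. This limit is infinite for the standard estimator, where $f=\mathbf 1_W/|W|$.

Let $f_0$ minimize $\|f\|$ over $f\in\mathcal H_0$ with $\int f=1$, and set $V^{\rm lin}=\|f_0\|^2$. Then $\langle f_0,f\rangle=V^{\rm lin}\int f$ for all $f\in\mathcal H_0$. Without gaps, $f_0$ is the Dyson–Mehta weight $f_*(x)=\frac8\pi\sqrt{x(1-x)}$, and $V^{\rm lin}=4/\pi^2$.

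**Proposition 2.** *Under $\mathcal A_{k,\rho}$, $V^{\rm lin}\ge k/(\kappa\log(1/\rho))$ for an absolute constant $\kappa$.*

*Proof.* Let $w_j=\mathbf 1_{[(j-1)/k,\,j/k]}-\rho^{-1}\mathbf 1_{\Delta_j}$. By (3), $\|h_{w_j}\|^2\le\kappa k^{-2}\log(1/\rho)$, and $|\langle h_{w_i},h_{w_j}\rangle|\le\kappa k^{-2}|i-j|^{-2}$ for $i\ne j$. Hence $1=\langle f_0,\sum_jh_{w_j}\rangle^2\le\kappa V^{\rm lin}k^{-1}\log(1/\rho)$. ∎

### 3.2 A minimax estimator

For $1\le j\le k$, put $f_j=\omega_j-(\int\omega_j)f_0$. The sum of $f_j(x/n)$ over all of $\mathbf X$ has mean zero for every $\lambda$. It is not observed, but it differs from $S_n(f_j)$ by an integer. Its fractional part can therefore be used to predict the error of the best weighted count.

Let $Y_j=G(f_j)$ for $0\le j\le k$, and $R=(Y_1,\dots,Y_k)\bmod1$. Let $\Sigma$ be the covariance matrix of $(Y_1,\dots,Y_k)$, let $Q(r)=r^\top\Sigma^{-1}r$, and let $b=(\langle f_0,f_j\rangle)_{1\le j\le k}$. Define the smooth periodic function
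$$\psi(r)=\mathbb E(Y_0\mid R=r)=\frac{\sum_{m\in\mathbb Z^k}b^\top\Sigma^{-1}(r+m)\,e^{-Q(r+m)/2}}{\sum_{m\in\mathbb Z^k}e^{-Q(r+m)/2}},$$
and set
$$\widehat\lambda_n=\frac1n\Big\{S_n(f_0)-\psi\big(S_n(f_1),\dots,S_n(f_k)\big)\Big\},\qquad V=\mathbb E\big(Y_0-\psi(R)\big)^2 .$$

**Theorem 3.** *Assume $\mathcal A_W$ and let $\lambda_0>0$.*

*(a) As $n\to\infty$, $n^2\mathbb E_\lambda(\widehat\lambda_n-\lambda)^2\to V$, uniformly in $\lambda\ge\lambda_0$.*

*(b) Every sequence of possibly randomized estimators $\widetilde\lambda_n$ based on $\mathbf X\cap W_n$ satisfies*
$$\lim_{M\to\infty}\ \liminf_{n\to\infty}\ \sup_{|\lambda-\lambda_0|\le M/n}n^2\,\mathbb E_\lambda(\widetilde\lambda_n-\lambda)^2\ge V .$$

*(c) We have $V\ge4/\pi^2$. If $k\ge1$, then $V<V^{\rm lin}$.*

### 3.3 Influence of the number of gaps

**Theorem 4.** *Assume $\mathcal A_{k,\rho}$.*

*(a) There is an absolute constant $\kappa$ such that $V\le\kappa(1+k\rho^{1/3})$. Moreover, $V\to4/\pi^2$ when $k^3\rho\to0$.*

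*(b) For every $\varepsilon>0$ there is $\kappa_\varepsilon$, depending only on $\varepsilon$, such that*
$$V\ge\frac{1+k\rho^{1/3}}{\kappa_\varepsilon\,k^{\varepsilon}} .$$

The exponent has the following origin. The best guess of the number of points in one gap is wrong with probability about $g^{1/4}$, and $kg^{1/4}=(k^3\rho)^{1/4}$. So the missing counts can be recovered within blocks of about $\rho^{-1/3}$ gaps. Part (b) says that one cannot do substantially better than averaging over such blocks. Its proof turns exact identities for the likelihood into a differential inequality for the information available at each scale.

## 4 Comparison of the estimators

The table gives the limit of $n^2$ times the mean squared error when $\rho=k^{-\gamma}$. We let $n\to\infty$ first, and then $k\to\infty$.

| Estimator | $0<\gamma\le3$ | $\gamma>3$ |
|---|---|---|
| Standard | $\infty$ | $\infty$ |
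| Best weighted count | $\ge k/(\kappa\gamma\log k)$ | $\ge k/(\kappa\gamma\log k)$ |
| $\widehat\lambda_n$ (minimax) | $k^{1-\gamma/3+o(1)}$ | $4/\pi^2+o(1)$ |

For every $\gamma>0$, weighted counts lose a power of $k$. For $\gamma>3$, $\widehat\lambda_n$ does as well as if nothing were missing.

When $\sigma^2>0$, the standard estimator computed on $W_n$ has variance equivalent to $\sigma^2/((1-\rho)n)$, whatever the value of $k$. For the sine process, the number of pieces matters, and Theorem 4(b) shows that no estimator escapes this effect.

## 5 Conclusion

For the sine process observed with known gaps, we have found the exact minimax constant for the intensity and, for regular gaps, its order of magnitude up to a factor $k^{o(1)}$. The lower bounds remain true if the gaps are unknown, whereas our estimator uses their positions.

The results concern the sine kernel in dimension one, with $W$ fixed as $n\to\infty$. We have not treated added points or gaps of microscopic length, and we do not know whether the factor $k^\varepsilon$ in Theorem 4(b) can be removed.

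## Appendix

We rescale by $1/n$, so that $\mathbf X$ has intensity $\Lambda=n\lambda\to\infty$ and is observed on $W$. We write $X_\Lambda(f)=\sum_{x\in\mathbf X}f(x)-\Lambda\int f$.

### A.1 Perturbations of the sine kernel and proof of Proposition 1

We use two known facts.

* **(F1)** Consider the DPP of the orthogonal projection onto $\mathcal L\subset L^2(\mathbb R)$, with kernel bounded on the diagonal. Let $h$ be bounded and integrable. Reweighting the law by $\exp\sum_xh(x)$ and normalizing gives the DPP of the projection onto $e^{h/2}\mathcal L$ (Bufetov, 2018, Section 2).
* **(F2)** If $0\le K\le K'\le1$ are trace class, their DPPs can be coupled so that the first is contained in the second (Goldman, 2010; Lyons, 2014).

**Lemma 5.** *The DPPs of trace-class operators $0\le K,K'\le1$ are at total variation distance at most $\|K-K'\|_1$.*

*Proof.* If $K\le K'$, apply (F2). In general, put $K_i=(1-\frac1m)(K+\frac im(K'-K))$ for $0\le i\le m$. Both $K_i$ and $K_{i+1}$ lie below $K_i+\frac1m(1-\frac1m)(K'-K)_+\le1$. So their DPPs are at distance at most $\|K-K'\|_1/m$. The steps from $K$ to $K_0$ and from $K_m$ to $K'$ cost $O(1/m)$. Let $m\to\infty$. ∎

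For a smooth function $\mu$, put
$$K_\mu(x,x')=\frac{\sin\big(\pi\int_{x'}^x(\Lambda+\mu)\big)}{\pi(x-x')} .$$
Let $H_\pm$ be the Hardy spaces of positive and negative frequencies, with projections $\Pi_\pm$, and let $\Theta(x)=e^{2\pi i\Lambda x}$. For $a\in\mathbb C_+$, put
$$B_a(x)=\frac{x-a}{x-\bar a},\qquad P_a(x)=\frac{\operatorname{Im}a}{\pi|x-a|^2}.$$
For a finite, possibly empty, product $B=\prod B_{a_i}$, put $\mu_B=\sum P_{a_i}$ and $\mathcal L_B=H_+\ominus\Theta BH_+$.

Let $\mathcal U=\{u\in C_c^\infty(\mathbb R):\int u=0\}$. For $u\in\mathcal U$, we choose the representative $h=h_{u'}$ with $\hat h=2\pi i\operatorname{sgn}(\xi)\hat u$. It is smooth and $O(x^{-2})$. Let $\mathbb Q_{u,B}$ be the DPP of the projection onto $e^{h/2}\mathcal L_B$. Thus $\mathbb Q_{0,1}=\mathbb P_\Lambda$.

**Lemma 6.** *After conjugation by a unimodular function, the projection onto $e^{h/2}\mathcal L_B$ differs from $K_{\mu_B+u'}$ by $o(1)$ in trace norm. This holds uniformly when $u$ is replaced by $tu$, $0\le t\le1$.*

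*Proof.* Write $\Theta B=e^{2i\phi_0}$ and $\phi=\phi_0+\pi u$, so that $\phi'=\pi(\Lambda+\mu_B+u')$. The functions $h/2\pm i\pi u$ extend to bounded analytic functions in the upper and lower half-plane respectively. Hence $e^{h/2}H_\pm=e^{\mp i\pi u}H_\pm$, and
$$e^{-i\phi_0}e^{h/2}\mathcal L_B=e^{-i\phi}H_+\cap e^{i\phi}H_-=(A_-+A_+)^\perp,\qquad A_\pm=e^{\pm i\phi}H_\pm .$$
The kernel of $\Pi_\pm$ is $\frac12\delta\pm\frac i{2\pi(x-x')}$, which gives $1-\Pi_{A_-}-\Pi_{A_+}=K_{\mu_B+u'}$.

Put $w=e^{2\pi iu}-1\in C_c^\infty$. Up to unitary factors, $\Pi_{A_-}\Pi_{A_+}$ equals $\Pi_-B\,\Pi_-\Theta w\Pi_+$. In Fourier variables, $\Pi_-\Theta w\Pi_+$ has kernel $\hat w(-s-s'-\Lambda)$ for $s,s'>0$. With smooth cutoffs on $[-1,0]$, this kernel extends to a function that tends to zero in the Schwartz space of $\mathbb R^2$. Its trace norm therefore tends to zero.

Let $\mathsf V:A_-\oplus A_+\to L^2$ be the addition map. We have shown that $\|\mathsf V^*\mathsf V-1\|_1\to0$. So the projection $\mathsf V(\mathsf V^*\mathsf V)^{-1}\mathsf V^*$ onto $A_-+A_+$ is within $o(1)$ of $\mathsf V\mathsf V^*=\Pi_{A_-}+\Pi_{A_+}$. ∎

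Since $K_\mu(x,x)=\Lambda+\mu(x)$, (F1) and Lemma 6 give
$$\frac d{dt}\log\mathbb Ee^{tX_\Lambda(h)}=t\int hu'+o(1),\qquad\text{hence}\qquad\mathbb Ee^{X_\Lambda(h)}\to e^{\|h\|^2/2}.\tag{4}$$
The functions $h_{u'}$ form a dense subspace of $\mathcal H$, because a function orthogonal to all of them has constant derivative. Together with (1), this proves Proposition 1.

### A.2 Proof of Theorem 3

**The limiting likelihood.** Let $\Omega=(G(\omega_j))_j\bmod1$, and let $p$ be its density, which is smooth and positive. Let $\mathcal G$ be the $\sigma$-field generated by $\Omega$ and $G|_{\mathcal H_0}$. For $\mu\in L^2[0,1]$, let $h^0_\mu\in\mathcal H_0$ represent $f\mapsto\int f\mu$ on $\mathcal H_0$, and put $m_\mu=(\int\omega_j\mu)_j$. Define
$$\ell(\mu)=G(h_\mu^0)-\tfrac12\|h^0_\mu\|^2+\log\frac{p(\Omega-m_\mu)}{p(\Omega)},\qquad\tau(\mu)=e^{\ell(\mu)} .\tag{5}$$
Functions on $\mathbb R$ are restricted to $[0,1]$ in this definition. By the Cameron–Martin formula,
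$$\tau(\mu)=\mathbb E\big(e^{G(h)-\|h\|^2/2}\mid\mathcal G\big)\quad\text{whenever }\langle h,f\rangle=\textstyle\int f\mu\text{ for all }f\in\mathcal H_*.$$

Write $\mathsf S^r$ for the Sobolev space with $r$ derivatives in $L^2$. The embedding $\mathsf S^1[0,1]\subset L^2[0,1]$ is Hilbert–Schmidt, so $\mu\mapsto G(h^0_\mu)$ has a version that is a continuous linear form on $\mathsf S^1[0,1]$. Thus $\ell$ is almost surely smooth on that space. For fixed $W$, its derivatives of order at least two have deterministic bounds. These facts justify all later differentiations under expectations.

Three properties follow from (5).

* **Shift.** Under $\tau(\nu)\cdot\mathbb P$, the process $\ell(\nu+\cdot)-\ell(\nu)$ has the law of $\ell$ under $\mathbb P$.
* **Symmetry.** The processes $\ell(-\,\cdot)$ and $\ell$ have the same law.
* **Periodicity.** If $\nu$ is a smooth probability density supported in one gap, or outside $[0,1]$, then $\tau(\mu+\nu)=\tau(\mu)$.

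**Lemma 7.** *Restrict all laws to $W$. Under $\mathbb P_\Lambda$, the likelihood ratios of $\mathbb Q_{u,B}$ and of $\mathbb P_{\Lambda+\theta}$ converge in distribution to $\tau(\mu_B+u')$ and $\tau(\theta)$ respectively. The convergence is joint for finitely many $u$, $B$ and $\theta$.*

*Proof.* Choose $v\in\mathcal U$ such that $v'$ equals $\mu_B+u'$, or $\theta$, on $[0,1]$. By Lemmas 5 and 6, the law in question is within $o(1)$ of $\mathbb Q_{v,1}$ on $W$. So it suffices to treat $\mathbb Q_{u,1}$.

Let $T_\Lambda\in[-1,1]$ be any functions of $\mathbf X\cap W$. Along a subsequence, $(T_\Lambda,X_\Lambda)$ converges in finite-dimensional distributions to some $(T,G)$. Put
$$\Gamma(h)=\mathbb E\big(Te^{G(h)-\|h\|^2/2}\big),$$
a continuous function on $\mathcal H$. By (F1) and (4), the mean of $T_\Lambda$ under $\mathbb Q_{u,1}$ tends to $\Gamma(h_{u'})$.

Suppose that $v\in\mathcal U$ is integer-valued on $W$. On $W\times W$,
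$$K_{u'+v'}(x,x')=(-1)^{v(x)}K_{u'}(x,x')(-1)^{v(x')} .$$
Conjugation by signs does not change a DPP. Lemmas 5 and 6, together with density, therefore give $\Gamma(h+h_{v'})=\Gamma(h)$ for all $h\in\mathcal H$.

Consider first the $v$ supported off $W$. If $f\in\mathcal H$ is orthogonal to all the corresponding $h_{v'}$, then $f'$ is constant off $W$. Finiteness of $\|f\|$ forces this constant to be zero, and forces $f$ to take the same value on the two unbounded components. So $f\in\mathcal H_*$, and these $h_{v'}$ are dense in $\mathcal H_*^\perp$.

For general integer-valued $v$, the function $h_{v'}$ is orthogonal to $\mathcal H_0$, and $\langle h_{v'},\omega_j\rangle$ is the increment of $v$ across $\Delta_j$. These increments are arbitrary integers.

Exponentials are total in the Gaussian $L^2$ space. It follows that $\mathbb E(T\mid G)$ depends only on $G|_{\mathcal H_*}$ and is $1$-periodic in each $G(\omega_j)$. It is thus $\mathcal G$-measurable, and $\Gamma(h_{u'})=\mathbb E(T\tau(u'))$.

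Let $\tau_\Lambda$ be the likelihood ratio of $\mathbb Q_{u,1}$ on $W$. Let $\tilde\tau_\Lambda$ be given by (5) with $\mu=u'$ and with $X_\Lambda$ in place of $G$. It is a function of $\mathbf X\cap W$. Taking $T_\Lambda=\operatorname{sgn}(\tau_\Lambda-\tilde\tau_\Lambda\wedge M)$ gives
$$\limsup\mathbb E|\tau_\Lambda-\tilde\tau_\Lambda\wedge M|\le\mathbb E(\tau(u')-M)_+ .$$
Letting $M\to\infty$ shows that $\tau_\Lambda-\tilde\tau_\Lambda\to0$ in probability. Proposition 1 concludes the proof. ∎

**Part (a).** We have $n(\widehat\lambda_n-\lambda)=X_\Lambda(f_0)-\psi(X_\Lambda(f_1),\dots,X_\Lambda(f_k))$. The law of this variable depends only on $\Lambda$, and $\psi$ is bounded and continuous. Apply Proposition 1, together with the convergence of variances in (1).

**Part (b).** Since $h^0_1=f_0/V^{\rm lin}$, $\tau(\theta)$ is the likelihood ratio of the experiment in which one observes $\theta+Y_0$ and $(G(\omega_j)+\theta\int\omega_j)_j\bmod1$. This is equivalent to observing $(\theta+Y_0,R)$. By Lemma 7, it is the weak limit of the experiments with $\lambda=\lambda_0+\theta/n$.

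In a one-dimensional location experiment with quadratic loss, Pitman's estimator is minimax (Girshick and Savage, 1951). Here that estimator is $\theta+Y_0-\psi(R)$, and its risk is $V$. The asymptotic minimax theorem (Le Cam, 1986, Chapter 7) bounds the local minimax risk below by the minimax risk of the limit experiment. This gives (b).

**Part (c).** Pitman's estimator is unbiased, so the Cramér–Rao inequality gives
$$V\ge1/I,\qquad I=\mathbb E\Big(\frac d{d\theta}\ell(\theta)\Big|_{\theta=0}\Big)^2 .\tag{6}$$
The score is $\frac{\pi^2}4\mathbb E(G(f_*)\mid\mathcal G)$, so $I\le\pi^2/4$.

If $k\ge1$, then $\langle f_0,f_1\rangle=-V^{\rm lin}\int\omega_1\ne0$. Hence $\mathbb E(Y_0\sin2\pi Y_1)\ne0$, and $\psi$ is not identically zero. This gives $V<V^{\rm lin}$. ∎

### A.3 Proof of Theorem 4(a)

Let $\mathcal R$ be generated by $R$ and by the variables $G(f')$ with $f'\in\mathcal H_0$ and $\int f'=0$. The latter are independent of $(Y_0,\dots,Y_k)$. Therefore
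$$V\le\mathbb E(G(f)-U)^2\quad\text{for all }f\in\mathcal H_0\text{ with }\textstyle\int f=1\text{ and all }\mathcal R\text{-measurable }U.\tag{7}$$

**Decoding.** Let $Y=(Y_1,\dots,Y_k)$, and let $\widehat Y$ minimize $Q$ over $Y+\mathbb Z^k$. It is a function of $R$. Put $N=Y-\widehat Y$. For $m\in\mathbb Z^k\setminus\{0\}$,
$$\mathbb P(N=m)\le\mathbb P\big(m^\top\Sigma^{-1}Y\ge Q(m)/2\big)\le e^{-Q(m)/8}.$$
If $f\in\mathcal H_*$ and $\int f=1$, then (7) applies to $f-\sum_jf(\Delta_j)f_j$ and gives
$$\sqrt V\le\|f\|+\sup|f|\,\big(\mathbb E|N|_1^2\big)^{1/2}.\tag{8}$$

**Flattening.** Let $\mathsf D_i$ be the half-disc of centre $x_i$ and radius $g$. Define
$$\Psi(z)=x_i+(z-x_i)\big(2-g/|z-x_i|\big)_+\quad\text{on }\mathsf D_i,$$
and $\Psi(z)=z$ elsewhere. This map is $2$-Lipschitz, moves points by at most $g/2$, and collapses each gap to its centre. If $|\nabla F|\le L_i$ on $\mathsf D_i$, then composing $F$ with $\Psi$ increases the energy in (2) by at most $g^2\sum L_i^2$.

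For the harmonic extension of $f_*$, we can take $L_i^2=\kappa/(x_i(1-x_i))$. This gives $\|f_*\circ\Psi-f_*\|\le\kappa\rho$. For small $\rho$, normalizing $f_*\circ\Psi$ yields an admissible $f$ in (8) with $\|f\|\le2/\pi+\kappa\rho$ and $\sup|f|\le\kappa$.

**A bound on $Q$.** We use an electrostatic inequality in the style of Onsager (1939). Each $f_j$ is orthogonal to the functions of $\mathcal H_0$ with zero integral, so
$$Q(m)=\sup\Big\{2\sum_jm_jf(\Delta_j)-\|f\|^2:\ f\in\mathcal H_*,\ \int f=0\Big\}.$$
Let $S$ be the support of $m$. For $j\in S$, let $4d_j$ be the distance from $x_j$ to the other points of $\{x_i:i\in S\}\cup\{0,1\}$. Then $d_j\ge1/(8k)\ge g$. Put
$$F_j(z)=2\log_+\frac{d_j}{\max(|z-x_j|,g)}-\alpha_j\Big(1-\frac{|z-x_j|}{d_j}\Big)_+ ,$$
with $\alpha_j$ chosen so that $\int_{\mathbb R}F_j\circ\Psi=0$. After composition with $\Psi$, the logarithmic term has integral at most $8d_j$ and the cone has integral at least $d_j/4$. Hence $0\le\alpha_j\le32$.

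The functions $F_j\circ\Psi$ have disjoint supports. Each has energy at most $2\log(d_j/g)+\kappa$ and takes the value $2\log(d_j/g)-\alpha_j$ on $\Delta_j$. Testing with $\sum m_jF_j\circ\Psi$ gives
$$Q(m)\ge\sum_{j\in S}m_j^2\big(2\log(d_j/g)-\kappa\big).$$
Since $|m|_1^2\le4^{|m|_1}$ and $g/d_j\le8\rho$, we obtain, for small $\rho$,
$$\mathbb E|N|_1^2\le\sum_{S\ne\emptyset}\ \prod_{j\in S}\kappa\,(g/d_j)^{1/4}.$$

Suppose $|S|=s$, and let $z_0,\dots,z_s$ be the successive spacings of $\{x_i:i\in S\}\cup\{0,1\}$. They are multiples of $1/(2k)$, they are at most $1$, and any $s$ of them determine $S$. Using $\min(z,z')\ge zz'$,
$$\prod_{j\in S}d_j^{-1/4}\le\kappa^s\big(z_0^{-1/2}+z_s^{-1/2}\big)\prod_{0<i<s}z_i^{-1/2}.$$
The sum of $z^{-1/2}$ over the possible spacings is at most $4k$. Hence $\mathbb E|N|_1^2\le\sum_{s\ge1}(\kappa kg^{1/4})^s$. By (8), there is an absolute $\rho_0>0$ such that
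$$\sqrt V\le2/\pi+\kappa(k^3\rho)^{1/8}\qquad\text{when }k^3\rho\le\rho_0 .\tag{9}$$
With Theorem 3(c), this proves the second assertion.

**Blocks.** Let $k'=\max(1,\lfloor(\rho_0/\rho)^{1/3}\rfloor)$. The constant $V$ is bounded for windows with at most $k'$ regular gaps. This follows from (9), or, for a single gap, from $V\le V^{\rm lin}\le\kappa$.

If $k>k'$, then $W$ contains $\lfloor k/k'\rfloor$ consecutive scaled copies of the window with parameters $(k',\rho)$. Pitman's estimator on the $i$-th copy has a centred error $T_i$ of the form (7), with variance at most $\kappa(k/k')^2$.

By (2), functions supported on non-adjacent copies $i$ and $i'$ satisfy $|\langle f,f'\rangle|\le\kappa|i-i'|^{-2}\|f\|\|f'\|$. The maximal correlation between two Gaussian families equals their maximal linear correlation (Kolmogorov and Rozanov, 1960). Hence $|\operatorname{Corr}(T_i,T_{i'})|\le\kappa|i-i'|^{-2}$ for $i\neq i'$. Averaging the $T_i$ in (7) gives $V\le\kappa k/k'\le\kappa k\rho^{1/3}$. ∎

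### A.4 Identities for the limiting likelihood

For $h\in\mathsf S^2(\mathbb R)$, let $\partial_h$ denote differentiation in the direction $\mu$ given by $\hat\mu=|\xi|\hat h$. We extend it linearly to complex $h$. For $a\in\mathbb C_+$, write $y=\operatorname{Im}a$ and
$$\zeta_a(x)=\frac{2y}{x-a},\qquad D_a=\partial_{\zeta_a},\qquad\bar D_a=\partial_{\bar\zeta_a}.$$
Then $\|\zeta_a\|=1$, and the direction of $D_a$ is
$$\frac y{\pi i(x-a)^2}=2y\,\frac{\partial P_a}{\partial a}.$$
For $j\in\mathbb Z$, put
$$\ell_j=\ell(jP_a),\qquad t_j=D_a\ell(jP_a),\qquad q_j=-D_a\bar D_a\ell(jP_a).$$

Identities (i) and (ii) below are of the same type as the degenerate forms of Fay's trisecant identity (Fay, 1973). We derive them from the point process.

**Lemma 8.** *Almost surely, for all $a$, $j$, $\nu$ and $h$:*

*(i) $q_j=1-\exp(\ell_{j+1}+\ell_{j-1}-2\ell_j)\ge0$;*

*(ii) $|t_{j+1}-t_j|^2=q_jq_{j+1}$;*

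*(iii) $|\partial_h\ell(\nu+P_a)-\partial_h\ell(\nu)|\le2\sup|h|$.*

*Proof.* **A Gram formula.** Consider the DPP of a projection $K$ onto a space $\mathcal L$, with continuous kernel. Let $\mathbf x$ be the configuration observed on $W$. Let $\widehat K$ be the operator with kernel $K$ on $\mathbb C^{\mathbf x}\oplus L^2(W)$, and put $\mathsf O=\widehat K-\operatorname{diag}(0,1)$.

By inclusion–exclusion, the Janossy density of $\mathbf x$ is the Fredholm determinant of $\operatorname{diag}(1,-1)\mathsf O$. In particular, $\mathsf O$ is almost surely invertible.

Write $\iota e=(e|_{\mathbf x},e|_W)$. Adding orthonormal continuous functions $e_1,\dots,e_r\perp\mathcal L$ to $\mathcal L$ is a finite-rank perturbation of $\mathsf O$. It multiplies the density by
$$\operatorname{Gram}(e_1,\dots,e_r)=\det[\mathcal M(e_i,e_j)],\qquad\mathcal M(e,e')=\langle e,e'\rangle_{L^2}+\langle\mathsf O^{-1}\iota e,\iota e'\rangle .$$
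Moreover,
$$\mathcal M(e,e)=\min\Big\{\int_{\mathbb R\setminus W}|f|^2:\ f\in e+\mathcal L,\ f|_{\mathbf x}=0\Big\}.\tag{10}$$
Indeed, take $f=e-(\iota|_{\mathcal L})^*\mathsf O^{-1}\iota e$. This function vanishes on $\mathbf x$. It is orthogonal in $L^2(\mathbb R\setminus W)$ to every element of $\mathcal L$ vanishing on $\mathbf x$, and it gives the stated value. In particular, $\mathcal M$ is positive semidefinite.

**Proof of (i) and (ii).** Take $\mathcal L=\mathcal L_1$. Put $e_b(x)=\sqrt{\operatorname{Im}b/\pi}\,/(x-\bar b)$, $r_b=\Theta e_b$ and $l=e_a/B_a$. Then
$$\mathcal L_{B_b}=\mathcal L\oplus\mathbb Cr_b,\qquad\mathcal L_{B_aB}=B_a(\mathbb Cl\oplus\mathcal L_B),$$
and multiplication by $B_a$ does not change a DPP. So the likelihood ratios of $\mathbb Q_{0,B_b}$ and $\mathbb Q_{0,B_aB_b}$ are
$$J_1(b)=\mathcal M(r_b,r_b),\qquad J_2(b)=\operatorname{Gram}(l,r_b).$$

Let $r_i=B_a^{i-1}r_a$ for $i\geq1$, and let $T_j$ be the likelihood ratio of $\mathbb Q_{0,B_a^j}$. Then
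$$T_1=\mathcal M(l,l)=\mathcal M(r_1,r_1),\quad T_2=\operatorname{Gram}(l,r_1)=\operatorname{Gram}(r_1,r_2),\quad T_3=\operatorname{Gram}(l,r_1,r_2).$$
By Lemma 7, these are positive with probability tending to one.

Put $w=B_a(b)$. Up to a unimodular factor, $r_b=\sqrt{1-|w|^2}\,(r_1+\bar wr_2+\cdots)$. At $b=a$, we have $2y\,\partial/\partial b=-i\partial_w$. Differentiating at $w=0$,
$$-\partial_w\partial_{\bar w}\log J_1=1-\frac{T_2}{T_1^2}=\frac{|\mathcal M(l,r_1)|^2}{T_1^2}\ge0 .\tag{11}$$

Let $r'$ be $r_2$ minus its $\mathcal M$-projection on $r_1$. Then $\mathcal M(r',r')=T_2/T_1$ and $T_3=T_2^2/T_1-T_1|\mathcal M(l,r')|^2$. A direct differentiation gives
$$\partial_w\log(J_2/J_1)=-\mathcal M(l,r')\,\mathcal M(r_1,l)/T_2 .$$
Therefore
$$|\partial_w\log(J_2/J_1)|^2=\Big(1-\frac{T_2}{T_1^2}\Big)\Big(1-\frac{T_1T_3}{T_2^2}\Big).\tag{12}$$

Each $J_i(b)/\operatorname{Im}b$ is the squared seminorm of an antiholomorphic function of $b$, and $\mathbb EJ_i(b)\le1$. By the sub-mean inequality and Cauchy's estimates, the $J_i$ are tight in $C^2_{\rm loc}(\mathbb C_+)$. By Lemma 7, they converge in that space to $\tau(P_b)$ and $\tau(P_a+P_b)$.

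Since $P_b$ is harmonic in $b$, the limit of (11) is (i) for $j=1$. The shift property and continuity extend (i) to all $j$ and $a$. In the same way, (12) gives (ii).

**Proof of (iii).** Let $h=h_{u'}$ with $u\in\mathcal U$. Apply (10) to the space $e^{h/2}\mathcal L_1$. The ratio of the Janossy densities of $\mathbb Q_{u,B_a}$ and $\mathbb Q_{u,1}$ is
$$\frac{\min\{\int_{\mathbb R\setminus W}e^h|f|^2:\ f\in r_a+\mathcal L_1,\ f|_{\mathbf x}=0\}}{\min\{\int e^h|f|^2:\ f\in r_a+\mathcal L_1\}} .$$
This is within a factor $e^{2\sup|h|}$ of its value at $h=0$. By Lemma 7,
$$|\ell(P_a+u')-\ell(u')-\ell(P_a)|\le2\sup|h| .$$
The functions $h_{u'}$ are dense in $\mathsf S^2(\mathbb R)$. The shift property, continuity and differentiation give (iii) for real $h$. For complex $h$, multiply by a unimodular constant and take real parts. ∎

Define
$$c(a)=2\ell_0-\ell_1-\ell_{-1},\qquad\beta=2t_0-t_1-t_{-1},\qquad q=q_1+q_{-1}.$$
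These quantities, and $t_0$, are functionals of the increments of $\ell$ around the base point $0$. The operator $\partial_h$ acts on such a functional by moving the base point. Let $\nabla^2$ be the Laplacian in $a$. Lemma 8 and the harmonicity of $P_a$ give
$$\begin{gathered}q_0=1-e^{-c},\qquad y^2\nabla^2c=q\ge0,\qquad|\beta|^2\le2q_0q\le4,\qquad|\partial_hc|\le4\sup|h|,\\ D_ac=\beta,\qquad\bar D_a\beta=q-2q_0,\qquad\bar D_at_0=-q_0 .\end{gathered}\tag{13}$$
Differentiating the shift property gives, for every functional $U$ of this kind used below,
$$\mathbb E\big(\bar D_aU+\bar t_0U\big)=0 .\tag{14}$$
Finally, $t_0=\mathbb E(G(\zeta_a)\mid\mathcal G)$, so each moment of $t_0$ is bounded by a constant independent of $a$ and $W$.

### A.5 Proof of Theorem 4(b)

Fix $\varepsilon\in(0,1)$. Since $V\ge4/\pi^2$, we may assume that $k$ is large and $k\rho^{1/3}\ge k^\varepsilon$. Put
$$y_0=k^{\varepsilon-1}\rho^{-1/3}\in[1/k,1],\qquad y_1=k^\varepsilon y_0,\qquad y_2=k^\varepsilon y_1,\qquad y_3=2y_2 .$$
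Constants may depend on $\varepsilon$ and on the auxiliary exponents, but never on $k$, $\rho$ or $a$.

For fixed $W$, (5) shows that $c$ has a deterministic bound on $\{y\ge y_0\}$ and tends to zero at infinity there.

We use the following maximum principle. Let $\Phi$ be smooth on the strip $y'\le y\le y''$, where $y''=\infty$ is allowed. Suppose that $\Phi$ tends to zero at infinity, that $\Phi\le M$ on the boundary, and that $y^2\nabla^2\Phi\ge s(s+1)(\Phi-b)$, where $s>0$ and $b,M\ge0$. Then
$$\Phi\le b+M(y'/y)^s+M(y/y'')^s .\tag{15}$$
Indeed, the difference of the two sides cannot have a positive interior maximum.

**Step 1. For every $p>0$, $\mathbb Ee^{pc(a)}\le k^{o(1)}$ uniformly on $\{y\ge y_0\}$.**

By subharmonicity, it suffices to take $y=y_0$. Extend $x_j$ and $\Delta_j$ to all $j\in\mathbb Z$; the new intervals lie outside $[0,1]$. Let $\nu_j\le2/g$ be a smooth probability density supported in $\Delta_j$.

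Fix an integer $m$, and cut $[\operatorname{Re}a,\operatorname{Re}a+y]$ into $2m$ equal intervals. In every other interval, choose $N=\lfloor ky/(2m)\rfloor$ consecutive points $x_j$. Call the resulting index sets $I_1,\dots,I_m$.

Put $\mu_j=\frac12(P_a-\nu_j)$ and $h_j=h_{\mu_j}$. By (3),
$$\langle h_i,h_j\rangle=\tfrac12\log\frac y{\max(|x_i-x_j|,g)}+O(1).\tag{16}$$
In particular, covariances between different sets $I_i$ are bounded.

For $\mathbf j\in I_1\times\dots\times I_m$, define
$$\mu_{\mathbf j}=\sum_i\mu_{j_i},\qquad h_{\mathbf j}=\sum_ih_{j_i},\qquad M_{\mathbf j}=e^{G(h_{\mathbf j})-\|h_{\mathbf j}\|^2/2},\qquad Z=N^{-m}\sum_{\mathbf j}M_{\mathbf j}.$$
We use the same notation for sub-tuples of $\mathbf j$.

We bound a moment of $Z$ by the usual argument for multiplicative chaos (Kahane and Peyrière, 1976). Let $\delta=\varepsilon/2$ and $L=y/g=k^\varepsilon\rho^{-4/3}\le k^4$. By the Cameron–Martin formula,
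$$\mathbb EZ^{1+\delta}=N^{-m}\sum_{\mathbf j}\mathbb E\Big(N^{-m}\sum_{\mathbf j'}M_{\mathbf j'}e^{\langle h_{\mathbf j},h_{\mathbf j'}\rangle}\Big)^\delta .$$
Split the inner sum according to $S=\{i:j_i'=j_i\}$, and use the subadditivity of $x\mapsto x^\delta$. By (16), the part corresponding to $S$ is at most $\kappa(L^{1/2}/N)^{|S|}M_{\mathbf j_S}U$, where
$$U=N^{|S|-m}\sum_{j_i'\ne j_i,\ i\notin S}M_{\mathbf j'_{S^c}}\prod_{i\notin S}\big(y/|x_{j_i}-x_{j_i'}|\big)^{1/2}.$$
The mean of $U$ is bounded, and it stays bounded when $G$ is shifted by $\delta h_{\mathbf j_S}$. Jensen's inequality under that shift gives
$$\mathbb E(M_{\mathbf j_S}U)^\delta\le\kappa\,\mathbb EM_{\mathbf j_S}^\delta\le\kappa L^{\delta(\delta-1)|S|/4}.$$
So $S$ contributes at most $\kappa(L^{(1+\delta)/4}/N)^{\delta|S|}$. This is bounded, because $L^{(1+\delta)/4}\le k^{3\varepsilon/4}\rho^{-1/3}\le\kappa N$. Hence $\mathbb EZ^{1+\delta}\le\kappa$.

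Since $\mathbb EZ=1$, it follows that $\mathbb P(Z\ge1/2)\ge1/\kappa$. The variable $\log Z$ is a Lipschitz function of $G$, with squared constant $v\le2m\log k+\kappa$. Gaussian concentration first gives $\mathbb E\log Z\ge-\kappa(1+\sqrt v)$, and then
$$\mathbb EZ^{-s}\le\kappa e^{s^2v}\le\kappa k^{2ms^2}\qquad(s>0).$$
By Jensen's inequality, both moment bounds also hold for $\bar Z=\mathbb E(Z\mid\mathcal G)=N^{-m}\sum_{\mathbf j}\tau(\mu_{\mathbf j})$.

We now use the integrality of the missing counts. Since $mP_a-\mu_{\mathbf j}=\mu_{\mathbf j}+\sum_i\nu_{j_i}$, periodicity gives
$$\tau(\mu_{\mathbf j})=\tau(mP_a-\mu_{\mathbf j}).$$
Put $T=\tau(mP_a)$. By shift and symmetry, the law of $\bar Z/T$ under $T\cdot\mathbb P$ is the law of $\bar Z$ under $\mathbb P$. Therefore $\mathbb E(\bar Z^{1+\delta}T^{-\delta})\le\kappa$.

For $0<\eta\le\delta/2$, write
$$T^{-\eta}=(\bar Z^{1+\delta}T^{-\delta})^{\eta/\delta}\,\bar Z^{-\eta(1+\delta)/\delta}.$$
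The Cauchy–Schwarz inequality gives $\mathbb ET^{-\eta}\le\kappa k^{16m\eta^2/\delta^2}$.

By Lemma 8(i), $j\mapsto\ell_j$ is concave, so $T\le\tau(P_a)^m$. Taking $\eta=2p/m$ with $m$ large,
$$\mathbb E\,\tau(P_a)^{-2p}\le\kappa k^{64p^2/(m\delta^2)} .$$
By symmetry, the same bound holds for $-P_a$. Since $e^{pc}=\tau(P_a)^{-p}\tau(-P_a)^{-p}$ and $m$ is arbitrary, Step 1 follows.

**Step 2. For every sufficiently large $p$, $\mathbb E\,c(a)^p\le\kappa k^{-2}$ on $\{y\ge y_3\}$.**

Let $y_0\le y\le y_1$. Denote horizontal averages by $[U](a)=\int U(a+x)P_{iy_2}(x)\,dx$. Put
$$A=[e^c-1]=[e^cq_0],\qquad\Phi=\mathbb EA^p,\qquad\langle\!\langle U\rangle\!\rangle=\mathbb E\big(A^{p-1}[e^cU]\big).$$
Then $\langle\!\langle q_0\rangle\!\rangle=\Phi$. Write $\mathsf B=\langle\!\langle q\rangle\!\rangle$ and $\mathsf T=\langle\!\langle|t_0|^2\rangle\!\rangle$. By (13),
$$y^2\nabla^2\Phi\ge p\,\mathsf B,\qquad\langle\!\langle|\beta|^2\rangle\!\rangle\le2\mathsf B .$$

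Let $U$ be $t_0$ or $\beta$. Apply (14) at the point $z=a+x$ to the functional $A(a)^{p-1}e^{c(z)}U(z)$, and average over $x$. The terms in which the derivative falls on $A^{p-1}$ add up to
$$(p-1)\,\mathbb E\big(A^{p-2}\partial_hA\big),\qquad h=[e^cU\bar\zeta] .$$
Here the random direction $h$ is held fixed when differentiating.

By (13), $|\partial_hA|\le4(A+1)\sup|h|$. Also $\sup[|\zeta|^2]\le4y/y_2\le4k^{-\varepsilon}$. By the Cauchy–Schwarz inequality, these terms are therefore bounded by
$$\mathsf e=(p-1)\,\mathbb E(A^{p-2}\mathcal N),\qquad\mathcal N=8k^{-\varepsilon/2}(A+1)\,\big[e^{2c}(|t_0|+2)^2\big]^{1/2}.$$
Step 1 and Hölder's inequality give $\mathbb E\mathcal N^{p/2}\le\kappa k^{-\varepsilon p/5}$.

The two choices of $U$ yield
$$\big|\langle\!\langle\bar\beta t_0-q_0+|t_0|^2\rangle\!\rangle\big|\le\mathsf e,\qquad\big|\langle\!\langle|\beta|^2+q-2q_0+\bar t_0\beta\rangle\!\rangle\big|\le\mathsf e .$$
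Now $|\langle\!\langle\bar t_0\beta\rangle\!\rangle|\le\sqrt{2\mathsf B\mathsf T}\le\mathsf B+\mathsf T/2$. The first inequality therefore gives $\mathsf T\le2\Phi+2\mathsf B+2\mathsf e$. The second gives $2\Phi\le4\mathsf B+\mathsf T/2+\mathsf e$. Together they imply $\Phi\le5\mathsf B+2\mathsf e$.

By Young's inequality, $2\mathsf e\le\Phi/2+\kappa\,\mathbb E\mathcal N^{p/2}$. Hence
$$y^2\nabla^2\Phi\ge\frac p{10}\big(\Phi-\kappa k^{-\varepsilon p/5}\big).$$
Step 1 also gives $\Phi\le\kappa k$. Apply (15) with $s(s+1)=p/10$. On the line $y=\sqrt{y_0y_1}$, for large $p$, we obtain
$$\Phi\le\kappa\big(k^{-\varepsilon p/5}+k^{1-\varepsilon s/2}\big)\le\kappa k^{-2}.$$

Since $e^c-1$ is bounded and subharmonic, $c(a+iy_2)\le A(a)$. This proves the claim at height $\sqrt{y_0y_1}+y_2\le y_3$. The subharmonicity of $c^p$ extends it to all greater heights.

**Step 3. Decay of the information.**

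Let $y\ge y_3$ and $0<\eta<1$. By Step 2, both $\mathbb P(c>\eta^2)$ and $\mathbb E(c\mathbf 1_{c>\eta^2})$ are at most $\kappa k^{-2}$. With (13), this gives
$$\mathbb E|\beta|^2\le2\eta^2\mathbb Eq+\kappa k^{-2},\qquad\mathbb Eq_0\ge(1-\eta^2)\mathbb Ec-\kappa k^{-2}.$$
Applying (14) to $t_0$ and to $\beta$ gives $\mathbb E|t_0|^2=\mathbb Eq_0$ and
$$2\mathbb Eq_0-\mathbb Eq=\mathbb E(\bar t_0\beta)\le\eta\,\mathbb Eq_0+\frac{\mathbb E|\beta|^2}{4\eta}\le\eta\,\mathbb Eq_0+\frac\eta2\mathbb Eq+\kappa k^{-2}.$$

Put $s=1-\varepsilon$, so that $s(s+1)<2$. For $\eta$ small enough, these inequalities give
$$y^2\nabla^2\,\mathbb Ec=\mathbb Eq\ge s(s+1)\big(\mathbb Ec-\kappa k^{-2}\big).$$
Apply (15) on $\{y\ge y_3\}$, where $\mathbb Ec\le\kappa$ by Step 2. Since $q_0\le\min(c,1)$, we conclude that for all $a\in\mathbb C_+$,
$$\mathbb E|t_0(a)|^2\le\kappa\big((y_3/y)^{1-\varepsilon}+k^{-2}\big).\tag{17}$$

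**Step 4. The Fisher information for $\lambda$.**

Fix $u\in C_c^\infty$ with $u(x)=x$ near $[0,1]$. Fix an even $\chi\in C_c^\infty$ equal to $1$ near $0$. Put
$$\widetilde u(x+iy)=(u(x)+iyu'(x))\chi(y).$$
Then $\bar\partial\widetilde u$ is $O(|y|)$, has compact support and vanishes near $[0,1]$. Differentiating the Cauchy–Pompeiu formula gives, for $x\in[0,1]$,
$$1=-\frac1\pi\int_{\mathbb C}\frac{\bar\partial\widetilde u(a)}{(x-a)^2}\,d^2a=2\operatorname{Re}\int_{\mathbb C_+}w(a)\,\frac y{\pi i(x-a)^2}\,d^2a ,$$
where $w=-i\bar\partial\widetilde u/y$ is bounded and has bounded support.

The score in (6) is therefore $2\operatorname{Re}\int w(a)t_0(a)\,d^2a$. By Minkowski's inequality, (17) and $y_3\ge1/k$,
$$I\le\kappa y_3^{1-\varepsilon}\le\kappa k^\varepsilon y_3=\frac{2\kappa k^{4\varepsilon}}{k\rho^{1/3}} .$$
By (6), $V\ge k^{1-4\varepsilon}\rho^{1/3}/\kappa$. Since $V\ge4/\pi^2$ and $\varepsilon$ is arbitrary, Theorem 4(b) follows. ∎
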